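# What Dictionary Learning ISTA Can Compute When the Sensing Matrix Varies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary Learning ISTA (DLISTA) unfolds iterative soft thresholding with a learned dictionary in each layer and uses the same weights for every sensing matrix. We determine what it can compute, without assuming that a sparsifying dictionary exists. At unrestricted width, $T$ layers have the same approximation power as the odd continuous algorithms that evaluate $T$ gradients of the data-fit term, starting at zero. We then find how many layers recovery takes. Consider a symmetric signal distribution with finite variance and a random sensing matrix with $m$ rows and finite moments. Under Gaussian noise or no noise, $m+1$ layers approach the Bayes risk, and in general $m$ layers do not. Without noise, if the matrix has a density and the signal distribution has Hausdorff dimension $D<m$, the least depth that allows arbitrarily small error lies between $\lceil D\rceil$ and $\lfloor D\rfloor+2$. Letting the step size depend freely on the sensing matrix reduces both depths to one. At unrestricted depth, orthonormal dictionaries and small steps suffice to approximately recover any compact symmetric set of nonzero signals under any compact family of matrices injective on it. Our results concern the existence of weights, not training.

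## 1 Introduction

Compressed sensing estimates a signal $s\in\mathbb R^n$ from measurements $y\approx\Phi s$ with $\Phi\in\mathbb R^{m\times n}$. The classical approach writes $s=\Psi x$ for a dictionary $\Psi\in\mathbb R^{n\times b}$ and solves

$$\min_x\ \tfrac12\|y-\Phi\Psi x\|^2+\rho\|x\|_1, \tag{1}$$

for instance with ISTA (Daubechies et al., 2004). Unfolding turns the iterations into trainable layers (Gregor & LeCun, 2010).

Massoli, Louizos and Behboodi (2024) consider two departures from this picture: each sample has its own sensing matrix, and there may be no ground-truth dictionary. They start from DLISTA, which learns one dictionary per layer. Their model A-DLISTA adds a network that adapts step sizes and thresholds to $\Phi$, and VLISTA samples the dictionaries to quantify uncertainty. Their analysis assumes a ground-truth dictionary and gives a one-step bound in terms of coherence. It suggests that fixed parameters might not serve all sensing matrices.

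This leaves the basic questions open. Can one set of weights reconstruct optimally for all sensing matrices, with no sparsity model? How deep must the network be? What does adaptation add?

**Our Contribution.** We answer these questions at the level of expressive power. A network whose weights do not depend on $\Phi$ must learn about $\Phi$ during inference, through one matrix-vector product per layer. We show that DLISTA can use these products as well as any odd continuous algorithm. We also show that, for exact recovery, each product is worth about one linear measurement, however it is chosen.

The statistical results below assume a symmetric signal law, moment conditions and, unless stated otherwise, unrestricted width.

- We characterize DLISTA at every depth (Theorem 4.1). At unrestricted depth, orthonormal dictionaries already approximate every odd continuous function of $(\Phi^\top\Phi,\Phi^\top y)$ on compact sets where $\Phi^\top y\neq0$ (Theorem 4.2).
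- For sensing matrices with a density and enough rows, the depth needed for noiseless recovery is the dimension of the signal law, to within two layers (Theorem 4.4). The depth that guarantees Bayes optimality is exactly $m+1$ (Theorem 4.5).
- We give two constructions of linear size. One of them matches Bayes approximate message passing (AMP) layer for layer under Gaussian sensing (Propositions 4.6 and 4.7).
- One layer with a freely adapted step size approaches the Bayes risk. Random dictionaries that ignore the data can approximate the posterior in $m+2$ layers (Propositions 4.8 and 4.9).

Section 2 discusses related works and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

Convergence guarantees for learned ISTA typically assume sparse signals and a fixed incoherent matrix (Chen et al., 2018; Liu et al., 2019). Aberdam et al. (2021) allow the model to vary, and Behboodi et al. (2022) prove generalization bounds for a learned orthogonal dictionary. Chou et al. (2026) survey the area. We know of no earlier characterization of the estimators that one such network can represent across sensing matrices.

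Our constructions use the density of ridge functions (Leshno et al., 1993) and the use of neurons as registers (Kidger & Lyons, 2020). The proof of Theorem 4.2 follows the saturation method of geometric control (Agrachev & Sarychev, 2005). General approximation theorems do not apply directly, because the coordinates of DLISTA interact only through the varying matrix $\Phi^\top\Phi$.

The relation between dimension and the number of *measurements* is classical (Wu & Verdú, 2010), and we use the covering argument of Barański et al. (2020). Theorem 4.4 is a counterpart for the number of *layers*. Its proof exposes a Wishart matrix one query at a time, as Braverman et al. (2020) do for linear regression; see Dereziński et al. (2026) for recent lower bounds on linear systems. Our additional step reduces adaptive products to nonadaptive measurements, and this is what allows an arbitrary signal law.

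Celentano et al. (2020) and Montanari & Wu (2022) prove that Bayes AMP is asymptotically optimal among general first-order methods at a fixed number of iterations. Borgerding et al. (2017) build its Onsager correction into an unfolded network. Proposition 4.6 reaches the same error with unmodified ISTA layers.

## 3 Background

### 3.1 Linear inverse problems

Let $m\le n$ and $y=\Phi s+\sigma\zeta$, where $\sigma\ge0$ and $\zeta\sim N(0,I_m)$. Write

$$G=\Phi^\top\Phi,\qquad c=\Phi^\top y .$$

A function of $(G,c)$ is *odd* if it changes sign when $c$ does. Our statistical results use the following assumption.

**Assumption (S).** The variables $s,\Phi,\zeta$ are independent. The law $\mu$ of $s$ is invariant under $s\mapsto-s$ and has a finite second moment. All moments of $\|\Phi\|$ are finite.

The posterior of $s$ depends on $(\Phi,y)$ only through $(G,c)$. For $\sigma>0$ this follows from the form of the likelihood. For $\sigma=0$ it holds because $\Phi s'=y$ is equivalent to $Gs'=c$. Hence $\bar s=\mathbb E[s\mid\Phi,y]$ is an odd function of $(G,c)$. The Bayes risk is $R_*=\mathbb E\|s-\bar s\|^2$. The *dimension* of $\mu$ is

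$$D=\inf\{\dim_H E:\ E\text{ Borel},\ \mu(E)=1\}.$$

### 3.2 DLISTA

Let $\eta_\theta(v)=\operatorname{sign}(v)(|v|-\theta)_+$, applied coordinatewise. A DLISTA network of depth $T$ and width $b$ starts from $x_0=0$ and computes

$$x_t=\eta_{\theta_t}\big(x_{t-1}+\gamma_t\Psi_t^\top(c-G\Psi_tx_{t-1})\big),\qquad \hat s=\Psi_{T+1}x_T . \tag{2}$$

The weights $\Psi_t\in\mathbb R^{n\times b}$ and $\gamma_t,\theta_t>0$ do not depend on $(\Phi,y)$. We call the steps *$\beta$-small* if $\gamma_t\|\Psi_t\|^2\le\beta$ for all $t\le T$. In that case, whenever $\|\Phi\|^2\le1/\beta$, every layer is an ordinary ISTA descent step for a problem of the form (1).

We compare DLISTA with a much larger class. A *$T$-gradient algorithm* consists of Borel maps $F_t:(\mathbb R^n)^t\to\mathbb R^n$. It computes

$$z_1=0,\qquad r_t=c-Gz_t,\qquad z_{t+1}=F_t(r_1,\dots,r_t),$$

and outputs $z_{T+1}$. Here $-r_t$ is the gradient of $\frac12\|y-\Phi z\|^2$ at $z_t$. Memory and computation are unrestricted.

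## 4 Results

### 4.1 Dictionary Learning ISTA

**Theorem 4.1.** *Every DLISTA network of depth $T$ is a $T$-gradient algorithm whose maps are continuous and satisfy $F_t(-r)=-F_t(r)$. Conversely, fix such an algorithm, a compact set of inputs $(G,c)$, and $\varepsilon,\beta>0$. Some DLISTA network of depth $T$ with $\beta$-small steps reproduces the output within $\varepsilon$ on that set.*

Thus momentum, memory and odd learned denoisers can all be absorbed into the dictionaries without adding a layer. The cost is width. If depth is free instead, no redundancy is needed.

**Theorem 4.2.** *For each $n$ there is a finite set $\mathcal A$ of orthogonal $n\times n$ matrices with the following property. Let $\mathcal K$ be a compact set of inputs $(G,c)$ with $c\ne0$, invariant under $c\mapsto-c$, and let $\beta>0$. Every odd continuous map $\mathcal K\to\mathbb R^n$ is a uniform limit of DLISTA networks with dictionaries in $\mathcal A$, step sizes at most $\beta$, and a multiple of the identity as output layer.*

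The width $n$ is minimal, since the outputs of a narrower network lie in a proper subspace.

**Corollary 4.3.** *Let $\mathcal S=-\mathcal S\subset\mathbb R^n\setminus\{0\}$ be compact, and let $\mathcal F$ be a compact family of matrices, each injective on $\mathcal S$. For every $\varepsilon>0$, a single network as in Theorem 4.2 recovers every $s\in\mathcal S$ from $y=\Phi s$ within $\varepsilon$, for every $\Phi\in\mathcal F$.*

Indeed, $(G,s)\mapsto(G,Gs)$ is a continuous injection on a compact set, so $(G,Gs)\mapsto s$ is continuous and odd. Also $Gs\neq0$, because $\Phi s\ne\Phi(-s)$. Injectivity is necessary for any decoder.

### 4.2 The depth needed for recovery

Let $R_T$ be the infimum of $\mathbb E\|\hat s-s\|^2$ over DLISTA networks of depth $T$ and any width.

**Theorem 4.4.** *Assume (S) with $\sigma=0$. Suppose that $\Phi$ has a Lebesgue density and $m>D$.*

1. *If $T\ge\lfloor D\rfloor+2$, then $R_T=0$.*
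2. *If $T<D$, then $R_T>0$.*
3. *If $\mu$ has a nonzero absolutely continuous component on a $k$-dimensional linear subspace and $T\le k$, then $R_T>0$.*

For example, let the signals combine $k<m$ linearly independent atoms of any finite dictionary, with coefficients that have a density. The critical depth is then $k+1$ or $k+2$, whatever the coherence and the number of atoms.

**Theorem 4.5.** *Under (S), $R_{m+1}=R_*$ for every $\sigma\ge0$. If $\sigma=0$ and both $s$ and $\Phi$ have Lebesgue densities, then $R_T>R_*$ for every $T\le m$.*

In both theorems, the upper bounds hold with $\beta$-small steps for any $\beta>0$. The lower bounds hold for the infimum over all $T$-gradient algorithms, including discontinuous ones.

### 4.3 Networks of linear size

The preceding theorems do not bound the size of the network. The next two results do.

Let $X$ be symmetric and either bounded or Bernoulli–Gaussian. Let $\operatorname{mmse}(\tau^2)$ be the least mean squared error for estimating $X$ in Gaussian noise of variance $\tau^2$. For $\sigma>0$ and $\delta\in(0,1]$, set

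$$\tau_1^2=\sigma^2+\mathbb EX^2/\delta,\qquad\tau_{t+1}^2=\sigma^2+\operatorname{mmse}(\tau_t^2)/\delta .$$

**Proposition 4.6.** *Let $\Phi$ have i.i.d. $N(0,1/m)$ entries with $m/n\to\delta$. Let the coordinates of $s$ in a fixed orthonormal basis be i.i.d. copies of $X$. For all $T,\varepsilon,\beta$ there are a constant $C$ and DLISTA networks of depth $T$, width at most $Cn$ and $\beta$-small steps such that, with probability tending to one,*

$$\|\hat s-s\|^2/n\le\operatorname{mmse}(\tau_T^2)+\varepsilon .$$

The value $\operatorname{mmse}(\tau_T^2)$ is the error of $T$ iterations of Bayes AMP.

**Proposition 4.7.** *Consider a feedforward ReLU network with $S$ units, inputs and outputs included, that reads entries of $(G,c)$. Let $\mathcal K$ be a compact set of inputs with $G_{11}=1$ and $c_1>0$. On $\mathcal K$, the network is a uniform limit of DLISTA networks of width $O(S)$ and depth $O(S)$ satisfying $\gamma_t\|\Phi\Psi_t\|^2\le1$. The implied constants are absolute.*

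The condition $G_{11}=1$ holds when the columns of $\Phi$ are normalized. On the mirror image of $\mathcal K$, these networks compute the odd extension.

### 4.4 Augmented and variational models

A-DLISTA lets $\gamma_t$ and $\theta_t$ depend on $\Phi$.

**Proposition 4.8.** *Assume (S). Consider one-layer networks of any width whose step size is an arbitrary positive continuous function of $\Phi$. The infimum of their risk is $R_*$.*

With Theorem 4.5, this identifies the value of unrestricted augmentation. It does not lower the best attainable risk. In the noiseless case with densities, it saves exactly $m$ layers.

Finally, consider the case of VLISTA in which the posterior and augmentation networks output constants.

**Proposition 4.9.** *Assume (S) and $c\ne0$ almost surely. For every $\varepsilon>0$ there is a network of depth $m+2$ whose dictionary entries are independent Gaussians, independent of the data, such that*

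$$\mathbb E\,W_2^2\big(\operatorname{Law}(\hat s\mid\Phi,y),\ \operatorname{Law}(s\mid\Phi,y)\big)\le\varepsilon .$$

Here $W_2$ is the quadratic Wasserstein distance.

## 5 Conclusion

For symmetric signal laws, DLISTA can approach optimal reconstruction under varying sensing matrices with neither a ground-truth dictionary nor an augmentation network. Varying the matrix costs depth: about one layer per signal dimension for noiseless recovery, and up to $m+1$ layers for Bayes optimality.

Several questions remain. Our constructions use widely separated scales, and outside Section 4.3 they may be very large. We do not show that training finds them. We also do not decide between $k+1$ and $k+2$ layers for sparse signals.

## Impact Statement

This work is theoretical. It does not certify the accuracy or the calibration of any trained model.

## References

- Aberdam, Golts, Elad (2021). Ada-LISTA: Learned solvers adaptive to varying models. *IEEE TPAMI*.
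- Agrachev, Sarychev (2005). Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*
- Barański, Gutman, Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity*.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Behboodi, Rauhut, Schnoor (2022). Compressive sensing and neural networks from a statistical learning perspective. In *Compressed Sensing in Information Processing*.
- Berthier, Montanari, Nguyen (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference*.
- Borgerding, Schniter, Rangan (2017). AMP-inspired deep networks for sparse linear inverse problems. *IEEE Trans. Signal Process.*
- Braverman, Hazan, Simchowitz, Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
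- Chen, Liu, Wang, Yin (2018). Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*.
- Chou, Maly, Rauhut (2026). Compressive sensing: introduction and relations to deep learning. arXiv:2608.24211.
- Daubechies, Defrise, De Mol (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Falconer (1997). *Techniques in Fractal Geometry*. Wiley.
- Gregor, LeCun (2010). Learning fast approximations of sparse coding. *ICML*.
- Kidger, Lyons (2020). Universal approximation with deep narrow networks. *COLT*.
- Leshno, Lin, Pinkus, Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Liu, Chen, Wang, Yin (2019). ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*.
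- Massoli, Louizos, Behboodi (2024). Variational Learning ISTA. arXiv:2407.06646.
- Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
- Montanari, Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Wu, Verdú (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*.

## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 4.1

#### Step 1: ridge sums

A *ridge sum* is a map $r\mapsto O\,\eta_1(Ar)$, where $A$ and $O$ are matrices.

**Lemma A.1.** *Bounded ridge sums approximate every odd continuous map uniformly on compact sets. For a symmetric probability measure $\pi$, they are also dense among the odd maps in $L^2(\pi)$.*

*Proof.* Consider an odd continuous piecewise linear function on $\mathbb R$ that has finitely many knots and vanishes near zero. It is a linear combination of functions $\eta_\theta(u)=\theta\eta_1(u/\theta)$. The sine is a locally uniform limit of such functions, all bounded by one. Trigonometric polynomials are dense in the continuous functions on a ball and in $L^2(\pi)$. Their odd parts are combinations of functions $\sin\langle a,r\rangle$. ∎

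#### Step 2: simulation

A *ridge algorithm* is a $T$-gradient algorithm of the form

$$z_{t+1}=O_t\,\eta_1\Big(\sum_{i\le t}A_{t,i}r_i\Big),\qquad A_{t,i}\in\mathbb R^{b_t\times n}.$$

Let $B$ bound all $\|A_{t,i}\|$ and $\|O_t\|$, and let $p=\sum_tb_t$.

**Lemma A.2.** *For every integer $N\ge1$ there is a DLISTA network of depth $T$ and width at most $N^{4T}p$ with*

$$\gamma_t\|\Psi_t\|^2\le\frac{(T+1)B^2}{N},\qquad\|\hat s-z_{T+1}\|\le\frac{P_T(B,\|G\|)\,(\|c\|+\sqrt p)}{N},$$

*where the polynomial $P_T$ depends only on $T$.*

*Proof.* Put $\theta_t=N^{t-T}$, $\gamma_t=N^{2(T-t)+1}$ and $K_t=N^{4(T-t)}$. The network has $K_t$ copies of a block of $b_t$ atoms, called block $t$. In $\Psi_i$, for $1\le i\le T+1$, each copy of block $t$ has the columns

$$\frac{\theta_t}{\gamma_i}A_{t,i}^\top\quad(i\le t),\qquad\frac{O_t}{K_t\theta_t}\quad(i=t+1),\qquad0\quad(i>t+1).$$

All copies of block $t$ have the same state after layer $i$, which we write as $\theta_t\xi_i^t$. For $i\le t$, equation (2) becomes

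$$\xi_i^t=\eta_{N^{i-t}}\big(\xi_{i-1}^t+A_{t,i}\tilde r_i\big),$$

$$\tilde r_i=c-G\Big(O_{i-1}\xi_{i-1}^{i-1}+\sum_{l\ge i}N^{2(i-l)-1}A_{l,i}^\top\xi_{i-1}^l\Big).$$

The term with $O_0$ is absent, and $\hat s=O_T\xi^T_T$.

If we delete the last sum and the thresholds with $i<t$, we obtain the ridge algorithm exactly. The deleted coefficients and thresholds are at most $1/N$. Soft thresholding is 1-Lipschitz, fixes zero, and moves each coordinate by at most the threshold. Induction on $i$ therefore bounds the states by a polynomial in $(B,\|G\|)$ times $\|c\|$, and then gives the error bound. Finally,

$$\gamma_i\Psi_i\Psi_i^\top=N^{-1}O_{i-1}O_{i-1}^\top+\sum_{l\ge i}N^{2(i-l)-1}A_{l,i}^\top A_{l,i},$$

which gives the step bound. ∎

*Proof of the theorem.* In (2), put $z_t=\Psi_tx_{t-1}$. Then $x_t$ is an odd continuous function of $r_1,\dots,r_t$, which proves the first claim.

For the converse, take a ball whose interior contains all histories arising from the compact input set. Approximate each $F_t$ on this ball by a ridge sum. By uniform continuity and induction on $t$, the iterates converge uniformly as the approximations improve. Now apply Lemma A.2 with $N$ large. ∎

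### A.2 Proof of Theorem 4.2

Choose a finite set $\mathcal A=-\mathcal A$ of orthogonal matrices that spans $\mathbb R^{n\times n}$. Enlarge it so that, for each $i$, the matrices $(Ae_i)(Ae_i)^\top$ with $A\in\mathcal A$ span the symmetric matrices.

Let $\mathcal O$ be the Banach space of odd continuous maps $\mathcal K\to\mathbb R^n$. Let $\mathcal R_N\subset\mathcal O$ be the closure of the set of maps $Nx_T$ produced by the networks in the theorem. It contains zero and is invariant under

$$X\mapsto\eta_\theta\big(X+N\gamma A^\top c-\gamma A^\top GAX\big),\qquad A\in\mathcal A,\quad \theta\ge0,\quad 0\le\gamma\le\beta. \tag{3}$$

Define

$$\mathcal R=\{X:\operatorname{dist}(X,\mathcal R_N)\to0\text{ as }N\to\infty\},\qquad\mathcal V=\{L:\mathcal R+tL\subset\mathcal R\text{ for all }t\in\mathbb R\}.$$

The set $\mathcal R$ is closed and contains zero, and $\mathcal V$ is a closed linear subspace. It suffices to prove $\mathcal V=\mathcal O$.

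#### Step 1: linear operations

Taking $\gamma=0$ in (3) shows that $\mathcal R$ is invariant under $\eta_\theta$. Taking $\theta=0$ and $\gamma=t/N$ shows that it is invariant under translation by $tA^\top c$ for $t>0$. By the choice of $\mathcal A$, every linear function of $c$ lies in $\mathcal V$.

Let $Q=A^\top GA$. Applying (3) with $\theta=0$, first for $A$ and then for $-A$, gives

$$X\mapsto(I-\gamma Q)^2X-N\gamma^2QA^\top c .$$

Repeat this $J$ times with $\gamma=t/(2J)$, and let $J\to\infty$. Each $\mathcal R_N$, and hence $\mathcal R$, is therefore invariant under $X\mapsto e^{-tQ}X$ for $t\ge0$. For $X\in\mathcal R$ and $L\in\mathcal V$,

$$X-QL=\lim_{M\to\infty}\big[e^{-Q/M}(X+ML)-ML\big]\in\mathcal R.$$

The same holds for every multiple of $L$. Thus

$$L\in\mathcal V\ \Longrightarrow\ A^\top GA\,L\in\mathcal V. \tag{4}$$

#### Step 2: a nonlinear operation

Let $\varphi(u)=\mathbb E\operatorname{sign}(u+Z)$ with $Z\sim N(0,1)$. We claim that, coordinatewise,

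$$L\in\mathcal V\ \Longrightarrow\ \varphi(L/\|c\|)\in\mathcal V. \tag{5}$$

Fix $X\in\mathcal R$ and $t,\varepsilon>0$. By the uniform law of large numbers for half-spaces, there are $a_1,\dots,a_J\in\mathbb R^n$ whose empirical measure is within $\varepsilon$ of $N(0,I_n)$ on every half-space. Let $L^j=L+\langle a_j,c\rangle\mathbf 1\in\mathcal V$. Starting from $X$, apply in turn the maps

$$Y\mapsto\eta_{t/J}(Y+ML^j)-ML^j,\qquad j=1,\dots,J.$$

Each preserves $\mathcal R$ and moves every coordinate by at most $t/J$. At inputs where $M|L_i^j|\ge\|X\|_\infty+2t$, it moves coordinate $i$ by exactly $-(t/J)\operatorname{sign}L_i^j$.

At any input and coordinate, the fraction of indices $j$ that violate this condition is at most

$$2\varepsilon+\frac{\|X\|_\infty+2t}{M\min_{\mathcal K}\|c\|}.$$

The average of $\operatorname{sign}L_i^j$ is within $2\varepsilon$ of $\varphi(L_i/\|c\|)$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $X-t\varphi(L/\|c\|)\in\mathcal R$. Replacing $L$ by $-L$ completes the proof of (5).

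#### Step 3: polynomials

The linear and cubic Taylor coefficients of $\varphi$ are nonzero. Applying (5) to $tL$ and letting $t\to0$ shows that $L/\|c\|$ and the coordinatewise cube $L^3/\|c\|^3$ belong to $\mathcal V$.

By the first fact and the Weierstrass theorem, $\mathcal V$ is closed under multiplication by continuous functions of $\|c\|$. It is therefore closed under cubes and, by polarization, under coordinatewise products of three elements.

Multiply $L$ twice by $c_je_i$, sum over $j$, and divide by $\|c\|^2$. This shows that $L_ie_i\in\mathcal V$.

Now suppose that $fe_i\in\mathcal V$ for a scalar function $f$. Triple products give $c_jc_lfe_i\in\mathcal V$. Taking coordinate $i$ in (4) gives $(Ae_i)^\top G(Ae_i)\,fe_i\in\mathcal V$, and hence $G_{jl}fe_i\in\mathcal V$ for all $j,l$. Starting from $c_je_i$, we obtain every polynomial map that is odd in $c$. These maps are dense in $\mathcal O$. ∎

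### A.3 Upper bounds in Theorems 4.4 and 4.5

By Fubini's theorem, there is a vector $a$ such that $\langle a,c\rangle\ne0$ almost surely on $\{c\neq0\}$. Put $h=\eta_1(\Lambda\langle a,c\rangle)$. As $\Lambda\to\infty$, the event $\{h\ne0\}$ increases to $\{c\ne0\}$, up to a null set.

Fix $U=(u_1,\dots,u_q)$ and use the ridge updates $z_{t+1}=hu_t$ for $t\le q$. The history $H=(r_1,\dots,r_{q+1})$ determines $c$, and on $\{h\neq0\}$ it determines $GU$.

The pairs $(s,H)$ and $(-s,-H)$ have the same law, so $\mathbb E[s\mid H]$ is odd in $H$. Approximate it in $L^2$ by a final ridge sum and apply Lemma A.2. Under (S), the error in that lemma tends to zero in $L^2$. Hence

$$R_{q+1}\le\mathbb E\|s-\mathbb E[s\mid H]\|^2, \tag{6}$$

and this remains true with $\beta$-small steps.

**Bayes risk.** Take $q=m$. By Fubini's theorem, choose $U$ with $\operatorname{rank}\Phi U=\operatorname{rank}\Phi$ almost surely. Then the Nyström identity holds:

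$$GU(U^\top GU)^+U^\top G=\Phi^\top P_{\operatorname{range}(\Phi U)}\Phi=G .$$

So $\bar s\,1_{h\ne0}$ is a function of $H$. It converges to $\bar s$ in $L^2$, because $\bar s=0$ when $c=0$. By (6), $R_{m+1}=R_*$.

**Noiseless recovery.** Take $q=\lfloor D\rfloor+1\le m$ and $U=(e_1,\dots,e_q)$. Choose a $\sigma$-compact set $E$ with $\mu(E)=1$ and zero $q$-dimensional Hausdorff measure.

Fix $s$, and let $\Omega$ be a standard Gaussian $q\times n$ matrix. Consider a ball of radius $\rho$ at distance at least $d$ from $s$. The probability that it meets $s+\ker\Omega$ while $\|\Omega\|\le C$ is $O((C\rho/d)^q)$. Summing over covers of $E$, and then letting $d\to0$ and $C\to\infty$, shows that $(s+\ker\Omega)\cap E\subset\{s\}$ almost surely.

The same holds for any random subspace whose law is absolutely continuous on the Grassmannian. For Gaussian $\Phi=(\Phi_1,\Phi_2)$, where $\Phi_1$ has $q$ columns, the range of $GU$ is the graph of $\Phi_2^\top\Phi_1(\Phi_1^\top\Phi_1)^{-1}$. This matrix has a density. Hence $\ker(U^\top G)$ has an absolutely continuous law, and this persists for every $\Phi$ with a density.

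Thus $s$ is almost surely the only point $s'\in E$ with $(GU)^\top s'=U^\top c$. So $H$ determines $s$ on $\{h\ne0\}$. Also $s=0$ almost surely on $\{c=0\}$. By (6), $R_{q+1}=0$. Adding columns to $U$ handles larger depths. ∎

### A.4 Lower bounds in Theorems 4.4 and 4.5

For a finite measure $\nu$, write $I_j(\nu)=\iint\|s-s'\|^{-j}\,d\nu(s)\,d\nu(s')$.

#### Step 1: too few nonadaptive measurements

The first lemma uses the classical energy method for projections (Mattila, 1995).

**Lemma A.3.** *Let $j\geq1$, and let $s\sim\nu$ have compact support with $I_j(\nu)<\infty$. Let $\Omega$ be an independent standard Gaussian $j\times n$ matrix. Then*

$$\sup_{f\ \mathrm{Borel}}\mathbb P\big(\|f(\Omega,\Omega s)-s\|\le\varepsilon\big)\to0\quad\text{as }\varepsilon\to0.$$

*Proof.* Let $\nu_i$ be the restrictions of $\nu$ to a grid of half-open cubes of side $\varepsilon$. A Gaussian integral gives

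$$\mathbb E\int_{\mathbb R^j}|\hat\nu_i(\Omega^\top x)|^2\,dx=(2\pi)^{j/2}I_j(\nu_i).$$

So the image of $\nu_i$ under $\Omega$ almost surely has a density $p_i$, and $\mathbb E\int p_i^2\le I_j(\nu_i)$.

A ball of radius $\varepsilon$ meets at most $3^n$ cubes. All the $p_i$ vanish outside a ball of radius $O(\|\Omega\|)$. By Cauchy–Schwarz, the probability in question is at most

$$3^n\,\mathbb E\int\max_ip_i\le C\Big(\sum_iI_j(\nu_i)\Big)^{1/2}.$$

The sum is at most the part of the integral $I_j(\nu)$ over $\|s-s'\|\le\varepsilon\sqrt n$, which tends to zero. ∎

#### Step 2: from adaptive products to nonadaptive measurements

Let $\Phi$ be standard Gaussian, let $s\sim\nu$ be independent of it, and let $T=q+1\le m$. A $T$-gradient algorithm sees $w_0=c=Gs$ and $q$ further products with $G$. After Gram–Schmidt and padding, we may assume that these are $w_j=Gu_j$, where $u_1,\dots,u_q$ are orthonormal and $u_j$ is a Borel function of $w_0,\dots,w_{j-1}$. Put $u_0=s$.

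Take independent variables $\lambda_{ji}$, uniform on $[-1,1]$, and define

$$\omega_j=w_j+\sum_{i<j}\lambda_{ji}w_i,\qquad M_j=(u_i^\top Gu_l)_{0\le i,l\le j}.$$

Let $\Omega_j$ have rows $\omega_0,\dots,\omega_j$. Since $G$ is symmetric,

$$\langle\omega_j,u_l\rangle=\langle w_l,u_j\rangle+\sum_{i<j}\lambda_{ji}(M_{j-1})_{il},\qquad0\le l<j. \tag{7}$$

**Lemma A.4.** *Suppose that $\nu$ has compact support in $\mathbb R^n\setminus\{0\}$ and $I_q(\nu)<\infty$. For every $\alpha>0$ there is a constant $C$ such that every algorithm admits an event $\mathcal E$, of probability at least $1-\alpha$, with the following properties.*

1. *On $\mathcal E$, we have $\|G\|\le C$ and $M_q\succ0$, and $(w_0,\dots,w_q)$ is a Borel function of $(\Omega_q,\Omega_qs)$.*
2. *The measure $\mathbb P(\mathcal E,\ (s,\Omega_q)\in\cdot\,)$ is at most $C$ times the product of $\nu$ and the standard Gaussian law.*

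*Proof.* **Reconstruction.** We have $w_0=\omega_0$. Suppose that $w_0,\dots,w_{j-1}$ are known. Then so are $u_1,\dots,u_j$ and $M_{j-1}$, whose corner entry is the measurement $\langle\omega_0,s\rangle$. The left side of (7) is also known; for $l=0$ it is the measurement $\langle\omega_j,s\rangle$. If $M_{j-1}$ is invertible, (7) determines the $\lambda_{ji}$, and hence $w_j$.

**Exposing $G$.** We use the Bartlett decomposition. Let $\Gamma$ be standard Wishart with $d\ge1$ degrees of freedom on a Euclidean space, and let $f$ be a unit vector in that space. Then $\Gamma=vv^\top+\Gamma'$ with $v=\chi f+g$. Here $\chi^2\sim\chi^2_d$, the vector $g$ is standard Gaussian on $f^\perp$, and $\Gamma'$ is standard Wishart on $f^\perp$ with $d-1$ degrees of freedom. These three are independent.

Let $f_0,f_1,\dots$ be the Gram–Schmidt vectors of $u_0,u_1,\dots$, completed measurably in case of linear dependence. Put

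$$\rho_j=\operatorname{dist}\big(u_j,\operatorname{span}(u_0,\dots,u_{j-1})\big),\qquad\rho_0=\|s\|.$$

Apply the decomposition successively along $f_0,f_1,\dots$, each time conditionally on $s$ and the past. We obtain vectors $v_j=\chi_jf_j+g_j$ with $\chi_j^2\sim\chi_{m-j}^2$, and

$$w_j=\sum_{i<j}\langle v_i,u_j\rangle v_i+\rho_j\chi_jv_j. \tag{8}$$

The matrices $(\langle v_i,u_l\rangle)$ and $(\langle v_i,f_l\rangle)$ are triangular. Therefore

$$\det M_j=\prod_{i\le j}\rho_i^2\chi_i^2,\qquad\det\big(\langle w_i,f_l\rangle\big)_{i,l<j}=\prod_{i<j}\rho_i\chi_i^2. \tag{9}$$

**Density bound.** Choose $L,\delta>0$ so that, with probability at least $1-\alpha/2$, we have $\|G\|\le L$ and all $\chi_j\ge\delta$. Let $\delta_0=\operatorname{dist}(0,\operatorname{supp}\nu)$. For positive $\delta_1,\dots,\delta_q$ to be chosen, define

$$\mathcal E_j=\{\|G\|\le L,\ \chi_i\ge\delta\text{ and }\rho_i\ge\delta_i\text{ for all }i\le j\}.$$

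Constants for $\mathcal E_j$ may depend on $\delta_0,\dots,\delta_j$, but not on the algorithm.

Condition on $s$ and the past, and suppose that the lower bounds on $\rho_0,\dots,\rho_j$ and $\chi_0,\dots,\chi_{j-1}$ hold. By (8), $w_j$ lies in a fixed translate of $H_j=\operatorname{span}(f_0,\dots,f_{j-1})^\perp$. Its law restricted to $\{\chi_j\ge\delta\}$ has a bounded density there.

The map $(x,\lambda)\mapsto x+\sum_{i<j}\lambda_iw_i$ from $H_j\times\mathbb R^j$ to $\mathbb R^n$ has Jacobian equal to the second determinant in (9), which is bounded below. So the restricted conditional law of $\omega_j$ has a bounded density on $\mathbb R^n$.

Multiply these conditional bounds, and note that $\Omega_j$ is bounded on $\mathcal E_j$. This gives property 2 for $(\mathcal E_j,\Omega_j)$. By (9), the least eigenvalue of $M_j$ is bounded below on $\mathcal E_j$, which gives property 1 up to index $j$.

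**Choice of $\delta_{j+1}$.** Let $j<q$. We show that a small $\rho_{j+1}$ would yield an accurate estimate of $s$.

On $\mathcal E_j$, the map $W:x\mapsto(\langle w_i,x\rangle)_{i\le j}$ has bounded norm. It is bounded below on $S=\operatorname{span}(u_0,\dots,u_j)$, because $W\sum_l a_lu_l=M_ja$. Let $S'=\operatorname{span}(u_1,\dots,u_{j+1})$. The spaces $S$ and $S'$ share $u_1,\dots,u_j$, and the sine of their remaining principal angle is $\rho_{j+1}$.

If $\rho_{j+1}$ is small, then $W:S'\to\mathbb R^{j+1}$ has a bounded inverse, and $\operatorname{dist}(s,S')\le\rho_{j+1}\|s\|$. Consequently,

$$\|(W|_{S'})^{-1}Ws-s\|\le C\rho_{j+1}.$$

The vector $Ws$ is a column of $M_j$, so this estimate is a function of $(\Omega_j,\Omega_js)$. It uses $j+1\le q$ measurements, and $I_{j+1}(\nu)<\infty$. By Lemma A.3 and the density bound, we can choose $\delta_{j+1}$, independently of the algorithm, so that

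$$\mathbb P(\mathcal E_j,\ \rho_{j+1}<\delta_{j+1})\le\alpha/(2q).$$

Taking $\mathcal E=\mathcal E_q$ completes the proof. ∎

#### Step 3: conclusion

We derive two limits as $\varepsilon\to0$, each uniform over $T$-gradient algorithms with $T\le m$. In both, $\nu$ has compact support away from zero.

**(a) If $I_T(\nu)<\infty$, then $\mathbb P(\|\hat s-s\|\le\varepsilon)\to0$.**

On $\mathcal E$, the output is a function of $(\Omega_q,\Omega_qs)$, and $\Omega_q$ has $T$ rows. Lemmas A.3 and A.4 bound the limit superior by $\alpha$, which is arbitrary.

**(b) If $\nu$ has a bounded density on a linear subspace $V$ of dimension at least $T$, then $\mathbb P(|\langle c,\hat s-s\rangle|\le\varepsilon)\to0$.**

Here $I_q(\nu)<\infty$, so Lemma A.4 applies. Fix $\Omega_q$ and work on $\mathcal E$. Put $a=\langle c,s\rangle$, $t_j=\lambda_{j0}$ and $Y=\Omega_qs$, so that $Y_0=a$.

The equations (7) with $l\ge1$ do not involve $a$. They determine $\lambda_{j1},\dots,\lambda_{j,j-1}$ as affine functions of $t_j$, with coefficients depending on $t_1,\dots,t_{j-1}$. Hence $\langle c,\hat s\rangle$ is a Borel function $\hat a(t)$ of $t\in[-1,1]^q$.

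The equation with $l=0$ then shows that $Y_j$ is affine in $t_j$, with coefficients depending on $a,t_1,\dots,t_{j-1}$. Its slope is the Schur complement $1/(M_{j-1}^{-1})_{00}$. This lies in $(0,a]$, and $a$ is bounded on $\mathcal E$.

By Fubini's theorem, the triangular map $(a,t)\mapsto Y$ therefore multiplies Lebesgue measure by a bounded factor. The set $\{|a-\hat a(t)|\le\varepsilon\}$ has measure at most $2^{q+1}\varepsilon$. So, for each $\Omega_q$, the successful values of $Y$ lie in a set of measure $O(\varepsilon)$.

Under the product law in Lemma A.4, the matrix $\Omega_q$ maps $V$ onto $\mathbb R^T$ almost surely. Thus $(\Omega_q,Y)$ has a fixed law that is absolutely continuous with respect to the product of Gaussian and Lebesgue measure. Property 2 now gives (b).

Both limits remain valid for any $\Phi$ with a density, because its law is absolutely continuous with respect to the Gaussian law.

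*Theorem 4.4, part 2.* The number $D$ is the essential supremum of the lower local dimension of $\mu$ (Falconer, 1997, Chapter 10). If $D>T$, there are therefore $d>T$ and a compact set of positive measure, avoiding zero, on which $\mu(B(x,\rho))\le\rho^d$ for all $\rho$ below a fixed radius. Let $\nu$ be the normalized restriction of $\mu$ to this set. Then $I_T(\nu)<\infty$, and $\mu\ge p\nu$ for some $p>0$. By (a), there is an $\varepsilon>0$ such that every algorithm has risk at least $p\varepsilon^2/2$.

*Theorem 4.4, part 3.* We have $T\le k\le D<m$, and $\mu\ge p\nu$ for some $p>0$ and some $\nu$ as in (b). The law of $\|c\|$ does not depend on the algorithm, and $|\langle c,\hat s-s\rangle|\le\|c\|\,\|\hat s-s\|$. So (b) bounds the risk away from zero.

*Theorem 4.5.* Apply (b) with $V=\mathbb R^n$ to a bounded, compactly supported piece of $\mu$ away from zero. Since $\langle c,s\rangle=\|y\|^2$, we have $\langle c,\bar s\rangle=\langle c,s\rangle$. The same argument therefore bounds $\mathbb E\|\hat s-\bar s\|^2$ away from zero. This quantity is the excess risk over $R_*$. ∎

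### A.5 Proofs of Propositions 4.6 and 4.7

*Proof of Proposition 4.6.* By rotational invariance, we may take the standard basis. Bayes AMP with deterministic Onsager coefficients $\kappa_t$ can be written as

$$q_t=r_t+\kappa_tq_{t-1},\qquad z_{t+1}=f_t(z_t+q_t),\qquad q_0=0.$$

Here $f_t$ is the scalar posterior mean at noise variance $\tau_t^2$. It is odd and Lipschitz for the stated priors. Thus $z_{t+1}=F_t(r_1,\dots,r_t)$ for an odd Lipschitz function $F_t:\mathbb R^t\to\mathbb R$ applied coordinatewise.

We use state evolution (Bayati & Montanari, 2011; Berthier et al., 2020). It says that the joint empirical law of the coordinates of $(s,z_1+q_1,\dots,z_T+q_T)$ converges in $W_2$, in probability, to the law of $(X,X+\tau_1Z_1,\dots,X+\tau_TZ_T)$. The $Z_t$ are jointly Gaussian, have standard marginals, and are independent of $X$. Hence the empirical law of $(r_1,\dots,r_t)$ converges in $W_2$ to a symmetric law $\pi_t$, and $\|z_{T+1}-s\|^2/n\to\operatorname{mmse}(\tau_T^2)$.

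By Lemma A.1, replace $F_t$ by a scalar ridge sum with $L^2(\pi_t)$ error $\varepsilon_t$. Let $L_t$ be its Lipschitz constant, and let $d_t$ be the resulting change in $z_t$, measured in the norm $\|\cdot\|/\sqrt n$. Then

$$d_{t+1}\le L_t\|G\|\sum_{i\le t}d_i+\varepsilon_t+o_{\mathbb P}(1).$$

With probability tending to one, $\|G\|$ and $\|c\|/\sqrt n$ are bounded by constants. Choosing $\varepsilon_T,\varepsilon_{T-1},\dots,\varepsilon_1$ in this order makes $d_{T+1}$ arbitrarily small.

The matrices of this ridge algorithm are Kronecker products of fixed vectors with $I_n$. So $B$ and $p/n$ do not depend on $n$, and Lemma A.2 applies with $N$ independent of $n$. ∎

*Proof of Proposition 4.7.* Each operation below is a limit of $O(1)$ admissible layers, uniformly on $\mathcal K$ and on bounded sets of states.

1. **Add $Ac$, or apply $\eta_\theta$.** For the first, take $\Psi=A^\top/N$ and $\gamma=N\to\infty$, with threshold tending to zero. For the second, take $\Psi=0$.
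2. **Add a constant to one coordinate.** For $v\in\{\pm1\}^b$ and large $M$, add $Mc_1v$, apply $\eta_\theta$, and subtract $Mc_1v$. The result is $x-\theta v$. Using two sign vectors that agree only at $k$ changes only coordinate $k$.
3. **Apply ReLU to coordinate $k$.** For large $\theta$, we have $\eta_\theta(x_k+\theta)=(x_k)_+$. During this thresholding, add $Mc_1$ to the other coordinates. They are then only shifted by $-\theta$, which the shifts in operation 2 undo.
4. **Load a multiple of $u^\top Gu$.** Put a constant $a$ in an empty coordinate $k$, and use $\Psi=ue_k^\top$ with small $\gamma$. That coordinate becomes $a+\gamma\langle u,c\rangle-a\gamma\,u^\top Gu$. Remove the first two terms.
5. **Apply $I-vv^\top$ for a unit vector $v$.** Use $\Psi=e_1v^\top$ and $\gamma=1$, and then subtract $c_1v$. This is where $G_{11}=1$ is used.

Order the units topologically, and store the value $h_k$ of unit $k$ as $x_k=\Lambda^{-k}h_k$. To load $\sum_{j<k}a_jh_j$ into the empty coordinate $k$, use operation 5 with

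$$v\ \propto\ e_k-\sum_{j<k}a_j\Lambda^{j-k}e_j.$$

As $\Lambda\to\infty$, the new stored value converges to this sum, and the earlier values change by $O(\Lambda^{-2})$. Operations 2 and 3 supply the bias and the activation. Entries of $c$ come from operation 1, and entries of $G$ come from operation 4 by polarization. Each unit thus costs $O(1)$ atoms and $O(1)$ layers. The output layer reads off and rescales the output units. ∎

### A.6 Proofs of Propositions 4.8 and 4.9

*Proof of Proposition 4.8.* By martingale convergence, there is a finite Borel partition of the matrix space, with cell index $i(\Phi)$, such that $\mathbb E[s\mid i(\Phi),c]$ is arbitrarily close to $\bar s$ in $L^2$. On cell $i$, this is an odd function of $c$. Approximate it in $L^2$ by an odd continuous map $F_i$ with compact support in $\mathbb R^n\setminus\{0\}$. Put

$$F(x)=\sum_iF_i(\Lambda^ix),\qquad\gamma(\Phi)=\Lambda^{-i(\Phi)}.$$

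As $\Lambda\to\infty$, the value $F(\gamma(\Phi)c)$ converges boundedly and pointwise to $F_{i(\Phi)}(c)$. Fix a large $\Lambda$. By Lemma A.1, approximate $F$ by a bounded ridge sum in $L^2$ of the law of $\gamma(\Phi)c$.

The result $O\eta_1(\gamma(\Phi)Ac)$ is a one-layer network with $\Psi_1=A^\top$. By bounded convergence, $\gamma$ can be replaced by a positive continuous function at arbitrarily small cost. ∎

*Proof of Proposition 4.9.* Use the $m$ probes from the Bayes-risk construction in A.3, followed by one more probe $z_{m+2}=hg$, where $g\sim N(0,I_n)$ is independent of the data. On $\{h\ne0\}$, the history determines $G$, $c$ and $Gg$.

Since $c$ is a nonzero vector in the range of $G$, we have $Gc\ne0$. The variable

$$Z=|\langle c,Gg\rangle|/\|Gc\|$$

is half-normal and independent of $(\Phi,y)$. Choose a Borel map $S$ such that $S(G,c,Z)$ has the posterior law given $(G,c)$. By symmetry, we may define it where $\langle a,c\rangle>0$ and extend it oddly in $c$.

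Then $S\,1_{h\ne0}$ is an odd square-integrable function of the history, and it tends to $S$ in $L^2$ as $\Lambda\to\infty$. Approximate it by a ridge sum, and apply Lemma A.2 with $T=m+2$ and $O_{m+1}=g$. The error is polynomial in $\|g\|$, so $\mathbb E\|\hat s-S\|^2$ can be made arbitrarily small. This coupling bounds the expected squared Wasserstein distance.

It remains to make the dictionary entries independent. The copies of block $m+1$ share one state before layer $T$ and are not read afterwards. So the output depends on their columns in $\Psi_T$ only through the sum of these columns, which is $g/\theta_{m+1}$. We may therefore replace them by independent columns with law $N\big(0,I_n/(K_{m+1}\theta_{m+1}^2)\big)$. All other entries are deterministic. By dominated convergence, they can be given small positive variances. ∎
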